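# ACCELERATED FORWARD-BACKWARD SPLITTING FOR THE NEAREST COMMON SOLUTION OF SPLIT MINIMIZATION AND FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a minimizer of a sum $f+g$ of proper, lower semicontinuous, convex functions whose image under a bounded linear operator is fixed by a nonexpansive mapping $S$ and minimizes finitely many further such functions. Assuming that a solution exists and that $\operatorname{dom}g\subseteq\operatorname{int}\operatorname{dom}f$, we construct a self-adaptive method that converges strongly to the solution nearest to a given point. The function $f$ need not be differentiable. Suppose in addition that, on bounded sets, $\nabla f$ is Lipschitz and an error bound with exponent $\theta\in(0,1]$ holds. Then the method comes within $\varepsilon$ of that solution after $O(\varepsilon^{-(2-\theta)/\theta})$ evaluations of $\nabla f$ and $O(\varepsilon^{-2(2-\theta)/\theta})$ evaluations of $S$, without knowing $\theta$ or any constant. Both orders are worst-case optimal for deterministic methods in infinite dimension. A variant converges strongly to a solution within a prescribed distance of the nearest one, and does so linearly when the additional assumptions hold with $\theta=1$.

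**MSC.** 47H09, 47J25, 65K05, 90C25, 90C60.

**Keywords.** Split minimization problem, nonexpansive mapping, forward-backward splitting, strong convergence, error bound, oracle complexity.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $f,g:H_1\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. A standard tool for the convex minimization problem

$$\min_{x\in H_1}\{f(x)+g(x)\}\tag{1}$$

is the forward-backward step $x\mapsto\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x))$. Bello Cruz and Nghia [7] selected $\lambda$ by a linesearch. They obtained weak convergence when $\nabla f$ is uniformly continuous and bounded on bounded subsets of $\operatorname{dom}g$. Salzo [18] needed only uniform continuity on weakly compact subsets. For nondifferentiable $f$, Bello Cruz [6] proved weak convergence assuming, among other things, that $\partial f$ is bounded on bounded subsets of $\operatorname{dom}g$.

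In split problems, which go back to Censor and Elfving [9], conditions are also placed on the image of $x$ under a bounded linear operator $A:H_1\to H_2$. Given a nonexpansive mapping $S:H_2\to H_2$ and proper, lower semicontinuous, convex functions $h_1,\dots,h_m$ on $H_2$, put

$$\Gamma=\Big\{x\in\operatorname{argmin}(f+g):\ Ax\in\operatorname{Fix}S\cap\bigcap_{j=1}^m\operatorname{argmin}h_j\Big\}.\tag{2}$$

In 2023, Abass *et al.* [1] proposed the following inertial scheme of Halpern type [11] for finding a point of $\Gamma$.

**Algorithm 1** ([1]). *With a small inertial factor $\vartheta_n$, a self-adaptive step $\tau_n$, a linesearch step $\lambda_n$, and weights $\beta_n\to0$ with $\sum\beta_n=\infty$, compute*

$$\begin{aligned}u_n&=x_n+\vartheta_n(x_n-x_{n-1}),\\ y_n&=u_n+\tau_nA^*\big(S\textstyle\prod_{j=1}^m\operatorname{prox}_{\lambda_nh_j}-I\big)Au_n,\\ x_{n+1}&=\beta_nu+(1-\beta_n)\operatorname{prox}_{\lambda_ng}(y_n-\lambda_n\nabla f(y_n)).\end{aligned}$$

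Their main result [1, Theorem 15] asserts strong convergence to a point of $\Gamma$. It assumes that $\Gamma\ne\emptyset$, that $f$ is Fréchet differentiable on an open set containing $\operatorname{dom}g$, and that $\nabla f$ satisfies the conditions of [7]. It gives no rate.

Rates for the iterates are usually derived from an error bound. Borwein, Li and Tam [8] did this for averaged iterations, which do not in general select the nearest solution. For the nearest point of an intersection of convex sets, Pang [17] proved the rate $O(k^{-1/2})$ for Haugazeau's method under a linear error bound, together with a lower bound in a restricted model. Recently, Barros *et al.* [3] obtained the order $k^{-\theta/(4-2\theta)}$ for Halpern iterations under an error bound with exponent $\theta$. When a dual solution exists, the dual method of Beck and Teboulle [5] attains $O(k^{-1})$.

Acceleration has been studied in two other directions. The inertial Tikhonov methods of [19, 22] combine strong convergence with fast decay of the values in (1), using a known Lipschitz constant. The sliding methods of [12, 13, 20] save gradient evaluations, with accuracy measured by an objective value or a gap function. Our concern is the distance to the nearest point of the set (2).

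Our contributions are as follows. Throughout, $\Gamma\neq\emptyset$ and $u\in H_1$ is arbitrary.

- We prove strong convergence to $P_\Gamma u$ with all the conditions on $\nabla f$ in [1] replaced by $\operatorname{dom}g\subseteq\operatorname{int}\operatorname{dom}f$ (Theorem 9).
- Suppose that, on bounded sets, $\nabla f$ is Lipschitz and an error bound with exponent $\theta$ holds. Then distance $\varepsilon$ from $P_\Gamma u$ is reached with $O(\varepsilon^{-(2-\theta)/\theta})$ evaluations of $\nabla f$ and $\operatorname{prox}_{h_j}$, and $O(\varepsilon^{-2(2-\theta)/\theta})$ evaluations of $S$ and $\operatorname{prox}_g$ (Theorem 10). The first count is the square root of the count given by the Halpern rate above.
- For that class of problems in infinite dimension, no deterministic method improves the worst-case order in $\varepsilon$ for $\nabla f$ or for $S$ (Theorem 15).
- Under the hypothesis of the first item, a variant converges strongly to a solution within a prescribed distance of $P_\Gamma u$. It converges linearly under the hypotheses of the second item with $\theta=1$ (Theorem 13).

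The algorithms use no function values, operator norm, Lipschitz constant or information about the error bound.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and we often use the identity

$$2\langle x-a,x-z\rangle=\|x-a\|^2+\|x-z\|^2-\|a-z\|^2.\tag{3}$$

Let $D\subseteq H$ be nonempty, closed and convex. A point $p\in D$ equals $P_Du$ exactly when $\langle p-u,z-p\rangle\ge0$ for all $z\in D$. In that case

$$\|z-p\|^2\le\|z-u\|^2-\|p-u\|^2\qquad(z\in D).\tag{4}$$

**Lemma 2** ([4]). *Let $h:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex.*

(i) *$h$ is weakly lower semicontinuous. On $\operatorname{int}\operatorname{dom}h$, the subdifferential $\partial h$ is nonempty and locally bounded.*

(ii) *For $\lambda>0$, $\operatorname{prox}_{\lambda h}$ is nonexpansive, and $y=\operatorname{prox}_{\lambda h}x$ if and only if $(x-y)/\lambda\in\partial h(y)$. If $x\in\operatorname{dom}h$, then $\operatorname{prox}_{\lambda h}x\to x$ as $\lambda\downarrow0$.*

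(iii) *The Moreau envelope $\tilde h(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ is convex and has the nonexpansive gradient $I-\operatorname{prox}_h$. It has the same infimum and the same minimizers as $h$.*

**Lemma 3** ([4]). *Let $S:H\to H$ be nonexpansive. Then $\operatorname{Fix}S$ is closed and convex, and*

$$\langle(I-S)x-(I-S)y,x-y\rangle\ge\tfrac12\|(I-S)x-(I-S)y\|^2\qquad(x,y\in H).$$

*If $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $Sx=x$.*

## 3. MAIN RESULTS

The standing assumptions of this section are the following.

**(A1)** $A:H_1\to H_2$ is bounded and linear. The functions $f,g$ are proper, lower semicontinuous and convex, with $\operatorname{dom}g\subseteq\operatorname{int}\operatorname{dom}f$. For $x\in\operatorname{dom}g$, $f'(x)$ denotes an arbitrarily chosen element of $\partial f(x)$.

**(A2)** $h_1,\dots,h_m$ are proper, lower semicontinuous and convex, $S$ is nonexpansive, and $\Gamma\neq\emptyset$.

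The set $\Gamma$ is closed and convex. Fix $u\in H_1$ and put $p=P_\Gamma u$ and $d=\|u-p\|$. Define

$$\varphi=f+\sum_{j=1}^m\tilde h_j\circ A,\qquad \varphi'(x)=f'(x)+\sum_{j=1}^mA^*(I-\operatorname{prox}_{h_j})Ax\in\partial\varphi(x),$$

and set $\Phi=\varphi+g$, $G=(I-S)A$ and $B=A^*G$. Every point of $\Gamma$ minimizes each of $f+g$ and $\tilde h_j\circ A$. Hence, with $\Phi_*=\min\Phi$, the residual

$$R(x)=\Phi(x)-\Phi_*+\|Gx\|^2\tag{5}$$

vanishes exactly on $\Gamma$. By Lemmas 2 and 3, $x_k\rightharpoonup x$ and $R(x_k)\to0$ imply $x\in\Gamma$.

If $z\in\Gamma$, $\lambda>0$ and $4\lambda\|Bx\|^2\le\|Gx\|^2$, then Lemma 3 and Young's inequality give, for every $x^+\in H_1$,

$$2\lambda\langle Bx,x^+-z\rangle\ge\lambda\|Gx\|^2-2\lambda^2\|Bx\|^2-\tfrac12\|x^+-x\|^2\ge\tfrac\lambda2\|Gx\|^2-\tfrac12\|x^+-x\|^2.\tag{6}$$

**Algorithm 4.**

*Initialization:* Choose $u\in H_1$ and $x_0\in\operatorname{dom}g$.

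*Iterative steps:* Stage $n\geq1$ computes $x_n$ as follows.

*Step 1:* Set $T=2^n$, $\mu=18/T$, $t=0$ and $v=c=w=x_{n-1}$.

*Step 2:* Set $\tau=\min\{\sqrt{1+t},\,T-t\}$.

*Step 3 (trial):* Put $\alpha=\tau/(t+\tau)$, $q=(1-\alpha)w+\alpha c$, $\xi=\varphi'(q)$ and $v_0=v$. For $i=0,1,\dots$, until the $\lambda_i$ add up to $\tau$, compute

$$\lambda_i=\min\Big\{1,\ \frac{\|Gv_i\|^2}{4\|Bv_i\|^2},\ \tau-\sum_{l<i}\lambda_l\Big\},\qquad \sigma_i=\Big(\frac1{\lambda_i}+\frac1\tau+\mu\Big)^{-1},\tag{7}$$

$$v_{i+1}=\operatorname{prox}_{\sigma_ig}\Big(\sigma_i\Big[\frac{v_i}{\lambda_i}+\frac c\tau+\mu u-\xi-Bv_i\Big]\Big).\tag{8}$$

The quotient in (7) is omitted when $Bv_i=0$. Let $v^+$ be the last point computed, and put

$$c^+=\frac1\tau\sum_i\lambda_iv_{i+1},\qquad w^+=(1-\alpha)w+\alpha c^+.$$

*Step 4:* Accept the trial if

$$2(t+\tau)\langle\varphi'(w^+)-\xi,\,w^+-q\rangle\le\|c^+-c\|^2+\tau/T^2.\tag{9}$$

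Otherwise halve $\tau$ and return to Step 3.

*Step 5:* Replace the state $(t,v,c,w)$ by $(t+\tau,v^+,c^+,w^+)$. If $t<T$, return to Step 2. Otherwise set $x_n=w$.

**Remark 5.** The points $q,v_i,c,w$ all lie in $\operatorname{dom}g$. Since $\|Bx\|\le\|A\|\|Gx\|$, every $\lambda_i$ of a trial except possibly the last is at least $\underline\lambda=1/(1+4\|A\|^2)$. A trial therefore evaluates $\varphi'$ twice and makes at most $1+\tau/\underline\lambda$ steps (8).

Several ingredients are borrowed. The points $q,c,w$ are combined as in the accelerated scheme of [2]. Keeping $\xi$ fixed during an inner loop is the sliding idea of [12, 13]. The additive tolerance in (9) follows [16], and the quotient in (7) follows [14].

In the next three results we fix a stage and write $y=x_{n-1}$. For a trial and $z\in\operatorname{dom}g$, put

$$\Sigma(z)=\sum_i\big(2\lambda_i\langle Bv_i,v_{i+1}-z\rangle+\|v_{i+1}-v_i\|^2\big).$$

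Let $\widehat\Sigma(z)$ be the sum of $\Sigma(z)$ over the trials accepted so far in the stage. By (6), $\Sigma(p)\ge0$. We also use the convex function

$$\Psi_z(x)=\Phi(x)-\Phi(z)+\mu\langle x-u,x-z\rangle.$$

**Lemma 6.** *Let $z\in\operatorname{dom}g$. Every trial satisfies*

$$\begin{aligned}&2\tau\big[g(c^+)-g(z)+\langle\xi,c^+-z\rangle+\mu\langle c^+-u,c^+-z\rangle\big]+\Sigma(z)+\|c^+-c\|^2\\&\qquad\le\|v-z\|^2+\|c-z\|^2-\|v^+-z\|^2-\|c^+-z\|^2,\end{aligned}\tag{10}$$

*and every state satisfies*

$$2t\Psi_z(w)+\|v-z\|^2+\|c-z\|^2+\widehat\Sigma(z)\le2\|y-z\|^2+t/T^2.\tag{11}$$

*Proof.* By (8),

$$\frac{v_i-v_{i+1}}{\lambda_i}+\frac{c-v_{i+1}}\tau+\mu(u-v_{i+1})-\xi-Bv_i\in\partial g(v_{i+1}).$$

Consider the convex function

$$\chi(x)=g(x)-g(z)+\langle\xi,x-z\rangle+\mu\langle x-u,x-z\rangle+\tau^{-1}\langle x-c,x-z\rangle.$$

The subgradient inequality and (3) yield

$$2\lambda_i\chi(v_{i+1})+2\lambda_i\langle Bv_i,v_{i+1}-z\rangle+\|v_{i+1}-v_i\|^2\le\|v_i-z\|^2-\|v_{i+1}-z\|^2.$$

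Sum over $i$, use $\sum_i\lambda_i\chi(v_{i+1})\ge\tau\chi(c^+)$, and expand $2\langle c^+-c,c^+-z\rangle$ by (3). This gives (10).

Next, let $\ell(x)=\varphi(q)+\langle\xi,x-q\rangle$ and $\Delta=\langle\varphi'(w^+)-\xi,w^+-q\rangle$. Convexity gives $\ell\le\varphi$ and $\varphi(w^+)\le\ell(w^+)+\Delta$. Since $(t+\tau)w^+=tw+\tau c^+$,

$$(t+\tau)\varphi(w^+)\le t\varphi(w)+\tau\big(\varphi(z)+\langle\xi,c^+-z\rangle\big)+(t+\tau)\Delta.$$

The remaining terms of $\Psi_z$ are convex. Hence $2(t+\tau)\Psi_z(w^+)-2t\Psi_z(w)$ is at most $2(t+\tau)\Delta$ plus the first term of (10). By (9) and (10), an accepted trial increases the left side of (11) by at most $\tau/T^2$. At $t=0$, (11) is an equality. □

**Theorem 7.** *Under (A1) and (A2), each stage of Algorithm 4 ends after finitely many trials. Every state of the stage satisfies*

$$\|v-p\|^2+\|c-p\|^2+2t(\Phi(w)-\Phi_*)\le\rho^2:=2\|y-p\|^2+9d^2+1,\tag{12}$$

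*and $\|w-p\|\le\rho$.*

*Proof.* We have $\langle w-u,w-p\rangle\ge-d^2/4$ and $t\mu\le18$, so (12) follows from (11) with $z=p$. The point $w$ is a convex combination of values taken by $c$, so $\|w-p\|\le\rho$.

Suppose the stage does not end. There are two cases.

(a) Step 4 rejects forever at some state. We then put $\bar w=w$.

(b) Infinitely many trials are accepted. After the first of them, $t\ge t_1>0$, and an accepted trial moves $w$ by at most $2\rho\tau/t_1$. The accepted values of $\tau$ have sum at most $T$, so $w$ converges to a point $\bar w$. By (12) and lower semicontinuity, $\Phi(\bar w)<\infty$.

In both cases $\bar w\in\operatorname{dom}g\subseteq\operatorname{int}\operatorname{dom}f$. Choose a ball $U$ centered at $\bar w$ and $M>0$ such that $\|\varphi'\|\le M$ on $U\cap\operatorname{dom}g$. We claim that there is $\bar\tau>0$ such that every trial with $\tau\le\bar\tau$ is accepted, at the state in (a) or at all sufficiently late states in (b).

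For $\tau\le\underline\lambda$, a trial consists of one step, namely

$$c^+=\operatorname{prox}_{\sigma g}\zeta,\qquad\sigma=\frac\tau{2+\mu\tau},\qquad\zeta=\frac{v+c+\tau(\mu u-\xi-Bv)}{2+\mu\tau}.$$

Therefore

$$\|c^+-\bar w\|\le\|\zeta-\bar w\|+\|\operatorname{prox}_{\sigma g}\bar w-\bar w\|,$$

and the last term tends to $0$ with $\tau$.

If $t=0$, then $v=c=q=\bar w$, so $\zeta\to\bar w$ and $w^+=c^+\to\bar w$ as $\tau\to0$. Otherwise $t$ is bounded away from zero over the states in question, so $\alpha\to0$ uniformly as $\tau\to0$. For small $\tau$ and $w$ near $\bar w$, we then have $q\in U$. This bounds $\xi$, $\zeta$ and $c^+$ uniformly, and hence $w^+\in U$ after a further reduction of $\tau$.

In either situation $q,w^+\in U$ for small $\tau$. As $w^+-q=\alpha(c^+-c)$, the left side of (9) is at most

$$4M\tau\|c^+-c\|\le\|c^+-c\|^2+4M^2\tau^2.$$

Thus (9) holds once also $4M^2\tau\le T^{-2}$, and the claim follows.

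The claim excludes (a). In (b), each late accepted trial either ends the stage or has $\tau\ge\min\{1,\bar\tau/2\}$. This contradicts $t\le T$. □

The number $\eta=1/(8+32\|A\|^2)$ will be used in the analysis only.

**Lemma 8.** *With $T=2^n$ and $r_n=\|x_n-x_{n-1}\|^2+2^{-n}$, we have*

$$16\|x_n-p\|^2+\eta TR(x_n)\le4\|x_{n-1}-p\|^2+18\big(d^2-\|x_n-u\|^2\big)+2/T,\tag{13}$$

$$\|x_n-u\|^2\le d^2+r_n.\tag{14}$$

*Proof.* Write $w=x_n$, and let sums run over all inner steps of all accepted trials of the stage. Then $\sum\lambda_i=T$ and $\sum\lambda_i(v_{i+1}-w)=0$. Put

$$Q=\sum\big(\lambda_i\|Gv_i\|^2+\|v_{i+1}-v_i\|^2\big).$$

By (6), $\widehat\Sigma(p)\ge Q/2$. So (11) with $z=p$ and (3) give

$$2T(\Phi(w)-\Phi_*)+18\big(\|w-u\|^2-d^2+\|w-p\|^2\big)+\tfrac12Q\le2\|y-p\|^2+1/T.\tag{15}$$

Since $2\|y-p\|^2\le4\|y-w\|^2+4\|w-p\|^2$, this implies (14).

The function $\|G\,\cdot\|$ need not be convex, so a bound on $Q$ does not by itself bound $\|Gw\|$ at the required order. We therefore use (11) again with $z=w$, in the manner of Minty's argument. As $\Psi_w(w)=0$,

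$$\sum\lambda_i\langle Bv_i,v_{i+1}-w\rangle\le\|y-w\|^2+1/(2T).$$

Replacing $Bv_i$ by $Bv_i-Bw$ does not change the left side. By Lemma 3 and Young's inequality,

$$\langle Bv_i-Bw,v_{i+1}-w\rangle\ge\tfrac14\|Gv_i-Gw\|^2-\|A\|^2\|v_{i+1}-v_i\|^2.$$

Because $\lambda_i\le1$, it follows that

$$\sum\lambda_i\|Gv_i-Gw\|^2\le4\|y-w\|^2+2/T+4\|A\|^2Q.$$

Now $\|Gw\|^2\le2\|Gv_i-Gw\|^2+2\|Gv_i\|^2$, so

$$T\|Gw\|^2\le8\|y-w\|^2+4/T+(2+8\|A\|^2)Q.$$

Multiply this by $\eta$ and add (15). We obtain

$$\eta TR(w)+18\big(\|w-u\|^2-d^2+\|w-p\|^2\big)\le2\|y-p\|^2+\|y-w\|^2+2/T.$$

Finally, $\|y-w\|^2\le2\|y-p\|^2+2\|w-p\|^2$ gives (13). □

**Theorem 9.** *Assume (A1) and (A2). Then the sequence $\{x_n\}$ generated by Algorithm 4 converges strongly to $P_\Gamma u$, and $2^nR(x_n)\to0$.*

*Proof.* For $T>0$ define

$$\omega(T)=\sup_{x\in\operatorname{dom}g}\Big\{18\big(d^2-\|x-u\|^2\big)-\tfrac12\eta TR(x)\Big\}.$$

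Taking $x=p$ shows that $\omega\geq0$. Also $\omega\le18d^2$, and $\omega$ is nonincreasing.

We show that $\omega(T)\to0$ as $T\to\infty$. Otherwise there are $\delta>0$ and points $z_k$ with $\|z_k-u\|^2\le d^2-\delta$ and $R(z_k)\to0$. A weak cluster point of $\{z_k\}$ then belongs to $\Gamma$ and is closer to $u$ than $p$ is, which is impossible.

By (13),

$$16\|x_n-p\|^2+\eta2^{n-1}R(x_n)\le4\|x_{n-1}-p\|^2+\omega(2^n)+2^{1-n}.\tag{16}$$

Hence $\{x_n\}$ is bounded and $\limsup\|x_n-p\|^2\le\frac14\limsup\|x_n-p\|^2$. Thus $x_n\to p$, and (16) then gives $2^nR(x_n)\to0$. □

For the rates we introduce two further conditions. Let $\Omega_r=\{x\in\operatorname{dom}g:\|x-p\|\le r\}$.

**(A3)** $f$ is Gâteaux differentiable at each point of $\operatorname{dom}g$, and for each $r>0$ the gradient $\nabla f$ is $L(r)$-Lipschitz on $\Omega_r$.

**(A4)** There is $\theta\in(0,1]$ such that, for each $r>0$ and some $\kappa(r)$,

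$$\operatorname{dist}(x,\Gamma)\le\kappa(r)R(x)^{\theta/2}\qquad(x\in\Omega_r).$$

For problem (1) alone, (A4) with $\theta=1$ is quadratic growth on bounded sets. For a convex feasibility problem, (A4) is the usual bounded Hölder regularity.

We put $\gamma=\theta/(2-\theta)\in(0,1]$. From now on, $C$ denotes positive constants that depend only on $m$, on upper bounds for $\|A\|$, $d$ and $\|x_0-p\|$, and on the data $L(\cdot),\kappa(\cdot),\theta$ of the conditions in force.

**Theorem 10.** *Assume (A1) and (A2).*

(i) *Under (A4),*

$$\|x_n-p\|^2\le C2^{-\gamma n},\qquad\operatorname{dist}(x_n,\Gamma)\le C2^{-\gamma n}.\tag{17}$$

(ii) *Under (A3), the first $n$ stages use at most $C2^{n/2}$ evaluations of $\nabla f$ and of each $\operatorname{prox}_{h_j}$. They use at most $C2^n$ evaluations of $S$, $A$, $A^*$ and the proximal mappings of $g$.*

(iii) *Under both conditions, for each $\varepsilon\in(0,1]$ we have $\|x_n-P_\Gamma u\|\le\varepsilon$ from some stage on. That stage is completed within*

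$$C\varepsilon^{-(2-\theta)/\theta}\qquad\text{and}\qquad C\varepsilon^{-2(2-\theta)/\theta}$$

*evaluations of the first and second kind in* (ii), *respectively.*

*Proof.* By (16) and $\omega\le18d^2$, we have $\|x_n-p\|\le C$ for all $n$.

(i) Only points with $\|x-u\|\le d$ matter in the definition of $\omega$. They lie in $\Omega_{2d}$ and satisfy

$$d^2-\|x-u\|^2\le2d\,(d-\|x-u\|)\le2d\operatorname{dist}(x,\Gamma)\le CR(x)^{\theta/2}.$$

Hence

$$\omega(T)\le\sup_{s\ge0}\{Cs^{\theta/2}-\tfrac12\eta Ts\}\le CT^{-\gamma}.$$

By (16), the numbers $a_n=2^{\gamma n}\|x_n-p\|^2$ satisfy $a_n\le\frac12a_{n-1}+C$, so they are bounded by a constant $C$. Then (16) gives $R(x_n)\le C2^{-(1+\gamma)n}$. The second estimate in (17) follows from (A4) and $(1+\gamma)\theta/2=\gamma$.

(ii) The function $\tau\mapsto\tau^2/(t+\tau)$ is increasing. Consequently, for $0<\beta\le1$,

$$\tau\le\beta\sqrt{1+t}\quad\Longrightarrow\quad\frac{\tau^2}{t+\tau}\le\frac{\beta^2(1+t)}{t+\beta}\le\beta.\tag{18}$$

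We first bound the points produced by all trials, including rejected ones. By Theorem 7, $v,c,w,q$ are within distance $C$ of $p$. Since $-\nabla\varphi(p)\in\partial g(p)$,

$$g(c^+)-g(p)+\langle\xi,c^+-p\rangle\ge\langle\nabla\varphi(q)-\nabla\varphi(p),c^+-p\rangle\ge-C\|c^+-p\|.$$

Also $2\tau\mu\langle c^+-u,c^+-p\rangle\ge-9d^2$. So (10) with $z=p$ gives $\|c^+-p\|^2\le C+C\tau\|c^+-p\|$, and therefore $\|c^+-p\|\le C(1+\tau)$. By (18) with $\beta=1$, we have $\alpha\tau\le1$, and hence $\|w^+-p\|\le C$.

Let $L\ge1$ be a Lipschitz constant of $\nabla\varphi$ on a set $\Omega_r$ containing all the points $q$ and $w^+$. We may take $L\le C$. The left side of (9) is at most

$$\frac{2L\tau^2}{t+\tau}\|c^+-c\|^2.$$

By (18), every trial with $\tau\le\sqrt{1+t}/(2L)$ is accepted. So there are at most $C$ trials per state. Moreover, each accepted trial except the last has

$$\sqrt{1+t}/(4L)\le\tau\le\sqrt{1+t},$$

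and thus increases $\sqrt{1+t}$ by at least $1/(10L)$.

A stage therefore has at most $C\sqrt T$ trials. By Remark 5, each has at most $C\sqrt T$ inner steps. Summing over $T=2,4,\dots,2^n$ proves (ii).

(iii) Choose the least $n\geq1$ for which the first bound in (17) is at most $\varepsilon^2$. Then $2^n\le C\varepsilon^{-2/\gamma}$, and (ii) applies. □

**Remark 11.** If $S=I$, one may replace the stepsize rule in (7) by $\lambda_0=\tau$, so that each trial has one inner step. The restriction $\lambda_i\le1$ was used only to estimate $Gw$, which now vanishes. Under (A1)–(A4), the split minimization problem is then solved with $O(\varepsilon^{-(2-\theta)/\theta})$ evaluations of every kind. In particular, for convex feasibility problems the error after $k$ projections is $O(k^{-\theta/(2-\theta)})$, which doubles the exponent of [3].

Theorem 15 will exclude a uniform linear rate of convergence to $P_\Gamma u$, even for $\theta=1$. We now show that an arbitrarily small tolerance on the limit removes this obstruction while preserving strong convergence. The idea of following a fast iteration only while it meets a summable bound is familiar from safeguarded acceleration [21]. Here (14) also certifies the position of the limit.

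**Algorithm 12.**

*Initialization:* Choose $\varepsilon\in(0,1]$ and start Algorithm 4.

*Iterative steps:* After each stage $n$ with $r_n\le\varepsilon^2/2$, make the following attempt. Put

$$y_0=x_n,\qquad b=\frac{\varepsilon^2}{4\|x_n-u\|+2\varepsilon}.$$

For $k=0,1,\dots$, take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge1/(n+k)$ for which

$$y_{k+1}=\operatorname{prox}_{\lambda g}\big(y_k-\lambda\varphi'(y_k)-\lambda By_k\big)$$

satisfies

$$4\lambda\|By_k\|^2\le\|Gy_k\|^2,\qquad8\lambda\langle\varphi'(y_{k+1})-\varphi'(y_k),y_{k+1}-y_k\rangle\le\|y_{k+1}-y_k\|^2.\tag{19}$$

If there is no such $\lambda$, or if $\|y_{k+1}-y_k\|>b/((k+1)(k+2))$, abandon the attempt and continue with stage $n+1$ from $x_n$.

*Output:* The points $x_n$ and the accepted points $y_k$, in the order of computation.

**Theorem 13.** *Assume (A1) and (A2).*

(i) *The output of Algorithm 12 converges strongly to some $\bar z\in\Gamma$ with $\|\bar z-P_\Gamma u\|\le\varepsilon$.*

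(ii) *Suppose also that (A3) holds and that (A4) holds with $\theta=1$. Then some attempt is never abandoned. It starts after at most $C\varepsilon^{-1}$ evaluations of $\nabla f$ and $C\varepsilon^{-2}$ evaluations of $S$. Each of its steps uses at most $C$ evaluations, and*

$$\|y_k-\bar z\|\le C\varrho^k,$$

*where $\varrho\in(0,1)$ depends only on the same quantities as $C$.*

*Proof.* Let $z\in\Gamma$, and let $y=y_k$ and $y^+=y_{k+1}$ satisfy (19). The subgradient inequalities for $g$ and $\varphi$ give

$$\Phi(y^+)-\Phi_*\le\big\langle\lambda^{-1}(y-y^+)-By,\,y^+-z\big\rangle+\langle\varphi'(y^+)-\varphi'(y),y^+-y\rangle.$$

Multiplying by $2\lambda$ and using (3), (6) and (19), we get

$$\|y^+-z\|^2+2\lambda(\Phi(y^+)-\Phi_*)+\tfrac\lambda2\|Gy\|^2+\tfrac14\|y^+-y\|^2\le\|y-z\|^2.$$

Since $\|Gy^+\|^2\le2\|Gy\|^2+8\|A\|^2\|y^+-y\|^2$ and $\lambda\le1$, it follows that

$$\|y_{k+1}-z\|^2+\eta\lambda R(y_{k+1})\le\|y_k-z\|^2\qquad(z\in\Gamma).\tag{20}$$

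(i) Suppose every attempt is abandoned. Then all stages are performed and $x_n\to p$. By (20), the attempt after stage $n$ satisfies $\|y_k-p\|\le\|x_n-p\|$. So the whole output converges to $p$.

Suppose instead that the attempt after stage $n$ continues forever. Its path has length at most $b$, so $y_k\to\bar z$ with $\|\bar z-x_n\|\le b$. By (20),

$$\sum_k\frac{R(y_{k+1})}{n+k}<\infty.$$

Hence $\liminf R(y_k)=0$ and $\bar z\in\Gamma$. Since $b\le\varepsilon$, (14) gives

$$\|\bar z-u\|^2\le\|x_n-u\|^2+b\,(2\|x_n-u\|+\varepsilon)\le d^2+\varepsilon^2.$$

By (4), $\|\bar z-p\|\le\varepsilon$.

(ii) By (20), all $y_k$ are within distance $C$ of $p$. We have $p=\operatorname{prox}_{\lambda g}(p-\lambda\nabla\varphi(p))$ and $Bp=0$. So the candidates for $y_{k+1}$, for every $\lambda\le1$, are also within distance $C$ of $p$.

By (A3), there is $\lambda_*\in[1/C,1/2]$ such that (19) holds for all $\lambda\le2\lambda_*$. Thus each search needs at most $C$ evaluations, a selected step is at least $\lambda_*$, and a step is found whenever $n+k\ge1/\lambda_*$.

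Put $\delta_k=\operatorname{dist}(y_k,\Gamma)$. Taking $z=P_\Gamma y_k$ in (20) and using (A4), we obtain $\delta_{k+1}\le\varrho\delta_k$ with $\varrho=(1+1/C)^{-1/2}$. By (20) and (17), every point $y_l$ with $l\ge k$ that satisfies (19) in the attempt obeys

$$\|y_l-y_k\|\le2\delta_k\le C2^{-n}\varrho^k.\tag{21}$$

Also $b\ge\varepsilon^2/C$. Hence an attempt can be abandoned at step $k$ only if

$$n+k<1/\lambda_*\qquad\text{or}\qquad C2^{-n}\varrho^k(k+1)(k+2)>\varepsilon^2.$$

Either condition forces $2^n\le C\varepsilon^{-2}$ and $k\le C\log(2/\varepsilon)$.

By (17), $r_n\le C2^{-n}$. Therefore an attempt that is never abandoned starts at a stage with $2^n\le C\varepsilon^{-2}$. The earlier attempts use at most $C\log^2(2/\varepsilon)\le C\varepsilon^{-1}$ evaluations, and Theorem 10(ii) bounds the cost of the stages. Letting $l\to\infty$ in (21) proves the linear rate. □

## 4. EXAMPLES

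The examples in this section are analytic. The first shows that (A1) is strictly weaker than the assumptions of [1]. The others show that the exponents in Theorem 10(iii) cannot be lowered.

**Example 14.** On $\ell^2$, let $g=0$ and

$$f(x)=\|x\|+\sum_{i\ge1}x(i)^{2i},$$

where $x(i)$ is the $i$th coordinate. This function is finite, convex and lower semicontinuous, so (A1) holds. It is not differentiable at its minimizer $0$. It is unbounded on the closed ball of radius $2$, so its subgradients are unbounded there too. Theorems 9 and 13(i) apply to every consistent problem (2) with this $f$ and $g$, whereas the hypotheses of [1, 6, 7, 18] fail.

The next proof uses the resisting oracle of Nemirovski and Yudin [15] and, in part (i), local smoothing of a maximum as in Guzmán and Nemirovski [10]. Pang's lower bound [17, Section 6] is a precursor in a restricted model.

**Theorem 15.** *Let $H_1=H_2=H$ be infinite dimensional, let $\theta\in(0,1]$ and $k\geq1$, and put $\gamma=\theta/(2-\theta)$. Consider the problems satisfying (A1)–(A4) with*

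$$A=I,\quad g=0,\quad m=1,\quad x_0=u,\quad d\le3,\quad L(r)=2,\quad\kappa(r)=\max\{7,r\}.$$

(i) *Suppose a deterministic method evaluates $f$ and $\nabla f$ at no more than $k$ points, has full knowledge of the other data, and returns $\hat x$. Then on one of these problems*

$$\|\hat x-P_\Gamma u\|\ge2^{-1/2}(2k)^{-\gamma}.$$

(ii) *Suppose a deterministic method evaluates $S$ at no more than $k$ points, has full knowledge of the other data, and returns $\hat x$. Then on one of these problems*

$$\|\hat x-P_\Gamma u\|\ge2^{-1/2}(2k)^{-\gamma/2}.$$

*Proof.* Put $N=2k$. Fix orthonormal vectors $e_{-1},e_0$ and let $u=-e_0$. Vectors $e_1,\dots,e_N$ that extend this orthonormal system will be chosen below. Write $x(i)=\langle x,e_i\rangle$.

In each part we choose $\beta,\sigma>0$ and $p_i\in[\beta,2\beta]$ with $\sigma\sum_ip_i\le1$ and $N\beta^2\le1$. Define

$$K=\{x:x(i)\ge0,\ 0\le i\le N\},\qquad D=\{x\in K:x(i)+\sigma x(0)\ge p_i,\ 1\le i\le N\}.$$

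The point $p=\sum_{i=1}^Np_ie_i$ belongs to $D$, and for $z\in D$,

$$\langle p-u,z-p\rangle=z(0)+\sum_ip_i(z(i)-p_i)\ge z(0)\Big(1-\sigma\sum_ip_i\Big)\ge0.$$

Thus $p=P_Du$, and $\|u-p\|^2\le5$. We shall construct data with $p\in\Gamma\subseteq D$, so that $p=P_\Gamma u$, and with the following two properties.

(P1) For all $x$, $\operatorname{dist}(x,\Gamma)\le3R(x)^{1/2}+4R(x)^{\theta/2}$.

(P2) If $1\le l\le N$ and $x(i)=0$ for all $i\ge l$, then the answer of the oracle at $x$ is determined by $x$ and $e_{-1},\dots,e_l$.

Property (P1) gives (A4) with the stated $\kappa$. Indeed, use (P1) when $R(x)\le1$, and use $\operatorname{dist}(x,\Gamma)\le r$ otherwise.

To exploit (P2), we may assume that exactly $k$ queries are made. After the $l$th query, choose $e_l$ orthogonal to the earlier vectors $e_i$ and to the first $l$ query points, and answer according to (P2). Once $\hat x$ is returned, choose $e_{k+1},\dots,e_N$ orthogonal also to all query points and to $\hat x$. All answers agree with the resulting problem, and

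$$\|\hat x-p\|^2\ge\sum_{i>k}p_i^2\ge k\beta^2.\tag{22}$$

(i) Take $S=I$, $h_1=0$ and

$$\beta=N^{-\gamma-1/2},\qquad\sigma=\frac1{2N\beta},\qquad s=\frac\beta{2N},\qquad p_i=2\beta-2si.$$

Define

$$\psi_l(x)=\max\Big\{0,\ \max_{1\le i\le l}\big(p_i-x(i)-\sigma x(0)\big)\Big\},\qquad\psi=\psi_N,$$

$$f(x)=\min_y\big\{s\psi(y)+\tfrac12\|x-y\|^2\big\}+\tfrac12\operatorname{dist}(x,K)^2.$$

Then $f$ is convex with $2$-Lipschitz gradient, $\Gamma=D$ and $R=f$.

To prove (P1), put $y=\operatorname{prox}_{s\psi}x$ and $y'=P_Ky$. Then

$$\|x-y'\|\le\operatorname{dist}(x,K)+\|x-y\|\le3f(x)^{1/2}.$$

The projection $P_K$ decreases no coordinate, so $\psi(y')\le\min\{f(x)/s,\,2\beta\}$. The point $y'+\sigma^{-1}\psi(y')e_0$ lies in $D$, and

$$\frac{\psi(y')}\sigma\le\frac{2\beta}\sigma(2s\beta)^{-\theta/2}f(x)^{\theta/2}=4N^{-2\gamma}N^{\theta(1+\gamma)}f(x)^{\theta/2}=4f(x)^{\theta/2}.$$

This proves (P1).

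For (P2), suppose $x(i)=0$ for $i\ge l$, and put $y=\operatorname{prox}_{s\psi_l}x$. The vector $(y-x)/s$ lies in the convex hull of $0$ and the vectors $e_i+\sigma e_0$ with $1\le i\le l$. Hence $y(l)\le s$, and $y(i)=0$ for $i>l$. For such $i$,

$$p_i-y(i)\le p_l-2s<p_l-y(l),$$

so $\psi(y)=\psi_l(y)$. As $\psi\ge\psi_l$ everywhere, $y=\operatorname{prox}_{s\psi}x$. Moreover, $P_Kx$ involves only $e_0,\dots,e_{l-1}$. Thus $f(x)$ and $\nabla f(x)=2x-y-P_Kx$ are determined as required. Now (22) gives (i).

(ii) Take $f=0$, let $h_1$ be the indicator function of $\{x:x(-1)=0\}$, and put

$$\beta=N^{-1/(2-\theta)},\qquad\sigma=\beta^{1-\theta},\qquad p_i=\beta.$$

Let $D_i=\{x:x(-1)+\sigma x(0)+x(i)\ge\beta\}$. The nonexpansive reflection $U_i=2P_{D_i}-I$ is given by

$$U_ix=x+\frac{2\max\{0,\beta-x(-1)-\sigma x(0)-x(i)\}}{2+\sigma^2}\,(e_{-1}+\sigma e_0+e_i).$$

Set $S=U_N\cdots U_1P_K$. Each $U_i$ maps into $D_i$ and decreases no coordinate. Hence $S$ is a nonexpansive retraction onto $K\cap\bigcap_iD_i$. It follows that

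$$\Gamma=\{x\in D:x(-1)=0\},\qquad R(x)=\tfrac12x(-1)^2+\|x-Sx\|^2.$$

To prove (P1), put $y=Sx$ and $\delta=|y(-1)|$, so that $\delta\le2R(x)^{1/2}$. We have

$$y(i)+\sigma y(0)\ge\max\{0,\beta-\delta\},\qquad\sigma\delta^\theta\ge\min\{\beta,\delta\}.$$

Therefore $y-y(-1)e_{-1}+\delta^\theta e_0\in\Gamma$, and

$$\operatorname{dist}(x,\Gamma)\le\|x-y\|+\delta+\delta^\theta\le3R(x)^{1/2}+2R(x)^{\theta/2}.$$

For (P2), suppose $x(i)=0$ for $i\ge l$. These coordinates are still zero after $U_{l-1}\cdots U_1P_K$ is applied. Since $2(1+\sigma^2)/(2+\sigma^2)\ge1$, the point $y=U_l\cdots U_1P_Kx$ satisfies $y(-1)+\sigma y(0)\ge\beta$. The remaining reflections fix $y$, so $Sx=y$. This proves (P2), and (22) gives (ii). □

**Remark 16.** Theorem 15 shows that, up to constants, $\varepsilon^{-(2-\theta)/\theta}$ gradient evaluations and $\varepsilon^{-2(2-\theta)/\theta}$ evaluations of $S$ are necessary in the worst case. Algorithm 4 attains both orders simultaneously. The orders of the initial costs in Theorem 13(ii) are also necessary, because the final attempt comes within $2\varepsilon$ of $P_\Gamma u$ after $O(\log(2/\varepsilon))$ steps. We do not claim optimal dependence on $L$, $\kappa$ or $m$, nor optimality of the number of proximal evaluations.
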